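# Logarithmic Bandwidth Bounds for Moore–Penrose Inverses of Random Banded Matrices with Applications to Linear Quadratic Control on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds for approximating the pseudoinverse of a banded matrix, indexed by a general metric space, require a bandwidth proportional to the condition number. We ask what bandwidth a typical right-hand side requires. We show that the logarithm of the condition number suffices, on every finite metric space, if the entries are independent centered Gaussians with arbitrary variances. The same holds for an arbitrary matrix whose off-diagonal blocks are multiplied by independent random factors. The Gaussian bound is optimal up to an absolute constant. As a corollary, the projectors $A^+A$ and $AA^+$ are localized on average, with no assumption on the singular values. For deterministic matrices without singular value bounds, we determine the worst-case error from the metric, up to roughly a factor of two in the bandwidth. Finally, we obtain spatial decay of sensitivity for continuous-time linear-quadratic control on randomly coupled networks, without stabilizability or detectability.

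## 1. Introduction

We consider least-squares problems whose $m\times n$ matrix $A$ satisfies

$$A[I_i,J_j]=0\quad\text{whenever } d(i,j)>\overline\kappa .$$

Here $(V,d)$ is a finite metric space, and $\{I_i\}_{i\in V}$ and $\{J_i\}_{i\in V}$ partition the row and column indices; empty parts are allowed. Such a matrix is called $\overline\kappa$-banded. Let $r$ be its rank and $\sigma_{>0}(A)$ the multiset of its nonzero singular values.

Shin, Tan, and Anitescu [1] proved that if $\sigma_{>0}(A)\subseteq[a,b]$ and $b\ge 2a$, then some $\kappa$-banded $\widetilde A$ satisfies

$$\|A^+-\widetilde A\|_2\le O(1/a)\left(\frac{b-a}{b+a}\right)^{\lceil(\kappa/\overline\kappa-1)/2\rceil}. \tag{1.1}$$

This bound is independent of the dimension and of the geometry of $V$, but it becomes useful only when $\kappa/\overline\kappa$ is of order $b/a$.

The operator norm accounts for the worst right-hand side. We ask how large $\kappa$ must be for an average one, and therefore study

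$$\mathcal E_\kappa(A):=\min\big\{\|A(A^+-\widetilde A)\|_F^2:\ \widetilde A\text{ is }\kappa\text{-banded}\big\}\in[0,r].$$

This is the expected excess squared residual of the best $\kappa$-banded solver when the right-hand side is white noise. The minimizer is the familiar Frobenius-norm sparse approximate inverse [6], which is computed from local least-squares problems.

Suppose that the entries of $A$ are independent centered Gaussians with arbitrary variances, and that $\sigma_{>0}(A)\subseteq[a,b]$ with probability at least $1-\epsilon$. Our main theorem then gives

$$\frac{\mathbb E\,\mathcal E_\kappa(A)}{r}\le \frac{4\overline\kappa}{\kappa}\log\frac{2b^2}{\epsilon a^2}+5\epsilon . \tag{1.2}$$

At any fixed accuracy, the required bandwidth is thus $O(\overline\kappa\log(b/a))$. Like (1.1), this holds for all metric spaces and block sizes. The proof also gives an estimate that involves no singular values:

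$$\mathbb E\sum_{i,j\in V}d(i,j)\,\big\|(A^+A)[J_i,J_j]\big\|_F^2\le 2\overline\kappa\, r . \tag{1.3}$$

Since $\|A^+A\|_F^2=r$, the generally dense matrix $A^+A$ is on average no wider than the band $2\overline\kappa$ of $A^\top A$.

Earlier decay bounds for inverses [1–4] and for spectral projectors [5] approximate a scalar function by polynomials, and so need a spectral gap. Without a gap, Lück's determinant argument [7], combined with polynomials, gives averaged errors of order $1/\log\kappa$ for sparse matrices with bounded integer entries. For sparse matrices with uniformly distributed entries we obtain $\kappa^{-1/2}$. Logarithmic locality is known for packing and covering linear programs [8], whose data are nonnegative. We know of no earlier counterpart for least squares on general metric spaces. Our perturbation model follows the zero-preserving smoothed analysis of [9] in spirit.

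The proof does not use polynomial approximation. Each node damps the columns of $A$ exponentially in their distance from it, a device that goes back to Combes and Thomas [10]. Damping lowers the ridge leverage scores [13] of the node's own rows and raises those of its own columns. We show that the two totals nearly agree, although every node uses different weights. It follows that neither total can have moved much.

The comparison is a mass transport argument in the spirit of [14], in which the transported quantity is a regularized relative gain array [11]. Randomness makes this quantity stable under changes of the weights. In the perturbation model we obtain the stability by one-parameter averaging, as in Wegner's estimate [12].

**Contributions.** First, we prove (1.2), (1.3), and their analogues for perturbed matrices, and we show that the Gaussian bounds are sharp. Second, we characterize what the geometry alone guarantees for deterministic matrices. Third, we derive a sensitivity bound for network control that needs no regularity assumption on the system.

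**Organization.** Section 2 treats random matrices, Section 3 deterministic ones, and Section 4 optimal control. Section 5 concludes.

## 2. Main Results

### 2.1. Random Banded Matrices Indexed by Finite Metric Spaces

We use two models. In each, the minors of $A$ are polynomials in independent variables with densities, so the rank $r$ is almost surely constant. We write $A^*$ for the conjugate transpose.

**Assumption 2.1.** One of the following holds.

**(G)** $A$ is $\overline\kappa$-banded, and its entries are independent, real, centered Gaussians with arbitrary, possibly zero, variances. In this case $\Gamma:=2\overline\kappa r$.

**(P)** $A=M_0+\sum_e\xi_eM_e$ is a finite sum with fixed real or complex matrices. The matrix $M_0$ is block diagonal, and each $M_e$ vanishes outside one block $[I_{i_e},J_{j_e}]$. The $\xi_e>0$ are independent, and $\log\xi_e$ has a density of total variation $\tau_e<\infty$ on $\mathbb R$. In this case

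$$\Gamma:=\tfrac12\sum_e\tau_e\,d(i_e,j_e)\operatorname{rank}M_e .$$

For example, take any $\overline\kappa$-banded matrix with at most $\ell$ nonzero blocks in each block column. Multiply each off-diagonal block by an independent factor $e^u$, with $u$ uniform on $[-\eta,\eta]$. Then (P) holds with $\tau_e=1/\eta$ and $\Gamma\le\ell n\overline\kappa/(2\eta)$.

Let $P:=AA^+$. Let $P_i\preceq P$ be the orthogonal projector onto the span of the columns located within distance $\kappa$ of node $i$. Minimizing over each column of $\widetilde A$ separately gives

$$\mathcal E_\kappa(A)=\sum_{i\in V}\sum_{x\in I_i}\|(P-P_i)e_x\|_2^2=\sum_{i\in V}\operatorname{tr}\,(P-P_i)[I_i,I_i]. \tag{2.1}$$

### 2.2. Main Theorem

**Theorem 2.2.** *Under Assumption 2.1, for all $\kappa>0$ and $0<a\le b$,*

$$\mathbb E\big[\mathcal E_\kappa(A)\,\mathbf 1_{\{\|A\|_2\le b\}}\big]\le\frac{2\Gamma}{\kappa}\log\frac{2b^2}{a^2}+2\,\mathbb E\sum_{\sigma\in\sigma_{>0}(A)}\frac{a^2}{a^2+\sigma^2}. \tag{2.2}$$

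*In particular, if $\epsilon\in(0,1]$ and $\sigma_{>0}(A)\subseteq[a,b]$ with probability at least $1-\epsilon$, then*

$$\mathbb E\,\mathcal E_\kappa(A)\le\frac{2\Gamma}{\kappa}\log\frac{2b^2}{\epsilon a^2}+5\epsilon r. \tag{2.3}$$

In (2.2), $a$ is a free parameter, and each singular value below $a$ adds at most $2$ to the bound. A small fraction of arbitrarily small singular values is therefore harmless.

The proof rests on two lemmas. For a positive diagonal matrix $W$, define

$$S(W):=a^2I+AWA^*,\qquad f_{ij}(W):=\operatorname{Re}\operatorname{tr}\Big(\big(S(W)^{-1}AW\big)[I_i,J_j]\;A[I_i,J_j]^*\Big).$$

The array $f$ vanishes wherever the block of $A$ does. Its row and column sums are

$$\begin{aligned}
\rho_i(W)&:=\sum_jf_{ij}(W)=\operatorname{tr}\big(I-a^2S(W)^{-1}\big)[I_i,I_i],\\
\gamma_j(W)&:=\sum_if_{ij}(W)=\operatorname{tr}\big(W^{1/2}A^*S(W)^{-1}AW^{1/2}\big)[J_j,J_j].
\end{aligned}$$

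For $\delta>0$, let $W_i$ be the diagonal matrix equal to $e^{-\delta d(i,k)}$ on $J_k$, and put

$$X:=\sum_i\rho_i(W_i),\qquad Y:=\sum_j\gamma_j(W_j).$$

We always have $I-a^2S(W)^{-1}\preceq P$. Also, $W_j\preceq I$, and $W_j$ equals the identity on $J_j$. Hence

$$X\le r,\qquad\gamma_j(W_j)\ge\gamma_j(I),\qquad Y\ge Y_0:=\sum_{\sigma\in\sigma_{>0}(A)}\frac{\sigma^2}{a^2+\sigma^2}. \tag{2.4}$$

The first lemma is deterministic. It bounds the approximation error in terms of $X$.

**Lemma 2.3.** *If $e^{-\delta\kappa}\|A\|_2^2\le a^2/2$, then $\mathcal E_\kappa(A)\le2(r-X)$.*

*Proof.* Fix $x\in I_i$, and put $S:=S(W_i)$ and $v:=(I-P_i)e_x$. The vector $A^*v=A^*Pv$ vanishes on all columns within distance $\kappa$ of $i$. Therefore

$$\|W_i^{1/2}A^*v\|_2^2\le e^{-\delta\kappa}\|A\|_2^2\|Pv\|_2^2\le\tfrac12a^2(P-P_i)[x,x].$$

Since $S\succ0$ and $v^*e_x=\|v\|_2^2=1-P_i[x,x]$,

$$a^2S^{-1}[x,x]\ge2v^*e_x-a^{-2}v^*Sv\ge1-P_i[x,x]-\tfrac12(P-P_i)[x,x].$$

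Equivalently, $(I-a^2S^{-1})[x,x]\le P[x,x]-\frac12(P-P_i)[x,x]$. Sum over $x$ and use (2.1). ∎

If all nodes used the same weights, $X$ and $Y$ would be equal. The second lemma compares them when the weights differ.

**Lemma 2.4.** *For all $a,\delta>0$,*

$$\mathbb EX\ge e^{-2\delta\overline\kappa}\,\mathbb EY\quad\text{under (G)},\qquad \mathbb EX\ge\mathbb EY-\delta\Gamma\quad\text{under (P)}.$$

*Proof.* We have $X=\sum_{i,j}f_{ij}(W_i)$ and $Y=\sum_{i,j}f_{ij}(W_j)$.

*Case (G).* We compare the two sums entry by entry. All terms are integrable because $S(W)^{-1}\preceq a^{-2}I$.

Fix $x\in I_i$ and $y\in J_j$ with $d(i,j)\le\overline\kappa$. Let $c_1,\dots,c_n$ be the columns of $A$, and condition on all of them except $c_y$. Write $c_y=Rg$, where $R$ is a fixed diagonal matrix and $g$ is a standard Gaussian vector. For $o\in\{i,j\}$, define

$$T_o:=\frac{1}{W_o[y,y]}\Big(a^2I+\sum_{y'\ne y}W_o[y',y']\,c_{y'}c_{y'}^\top\Big),\qquad Q_o:=RT_o^{-1}R .$$

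By the Sherman–Morrison formula, the contribution of the entry $(x,y)$ to $f_{ij}(W_o)$ is

$$c_y[x]\,\big((T_o+c_yc_y^\top)^{-1}c_y\big)[x]=\frac{g[x]\,(Q_og)[x]}{1+g^\top Q_og}.$$

Using $1/(1+z)=\int_0^\infty e^{-t(1+z)}dt$ and evaluating the Gaussian integral, we find that its conditional expectation is

$$h(Q_o):=\int_0^\infty e^{-t}\det(I+2tQ_o)^{-1/2}\,\big(Q_o(I+2tQ_o)^{-1}\big)[x,x]\;dt. \tag{2.5}$$

Put $\theta:=e^{-2\delta\overline\kappa}$. For every $k\in V$, the triangle inequality gives

$$d(j,k)-2\overline\kappa\le d(i,k)-d(i,j)\le d(j,k).$$

Comparing coefficients, including that of $a^2I$, yields $T_j\preceq T_i\preceq\theta^{-1}T_j$. Hence $\theta Q_j\preceq Q_i\preceq Q_j$.

The upper inequality shows that the determinant factor in (2.5) is at least as large for $Q_i$ as for $Q_j$. The lower inequality, together with the operator monotonicity of $z\mapsto z/(1+2tz)$, gives

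$$Q_i(I+2tQ_i)^{-1}\succeq\theta Q_j(I+2t\theta Q_j)^{-1}\succeq\theta Q_j(I+2tQ_j)^{-1}\succeq0 .$$

Thus $h(Q_i)\ge\theta h(Q_j)$. Taking expectations and summing over the entries proves the claim.

*Case (P).* Put $u_e:=\log\xi_e$ and $F(W):=\frac12\log\det S(W)$. Then

$$\partial_{u_e}F(W)=\operatorname{Re}\operatorname{tr}\big(S(W)^{-1}AW(\xi_eM_e)^*\big).$$

For $i\ne j$, summing over all $e$ with $(i_e,j_e)=(i,j)$ gives $f_{ij}(W)$. The diagonal blocks contribute equally to $X$ and $Y$. Consequently,

$$X-Y=\sum_e\partial_{u_e}\Phi_e,\qquad\Phi_e:=F(W_{i_e})-F(W_{j_e}). \tag{2.6}$$

Fix $e$ and all variables other than $u_e$. Put $k:=\operatorname{rank}M_e$ and $L:=\log W_{i_e}-\log W_{j_e}$, so that $\|L\|_2\le\delta d(i_e,j_e)$. Differentiating along the path $W_{j_e}e^{tL}$ gives

$$\Phi_e=\frac12\int_0^1\operatorname{tr}\big(L\,B_t^*(a^2I+B_tB_t^*)^{-1}B_t\big)\,dt,\qquad B_t:=A\,(W_{j_e}e^{tL})^{1/2}.$$

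The matrix multiplying $L$ is a principal submatrix of the orthogonal projector onto the range of $[B_t\ \ aI]^*$. This range has dimension $m$. Changing $u_e$ changes $B_t$ by a matrix of rank at most $k$, so the ranges for any two values of $u_e$ share a subspace of dimension $m-k$. Their projectors therefore differ by at most $2k$ in trace norm. It follows that, as $u_e$ ranges over $\mathbb R$, the function $\Phi_e$ stays in an interval of length $\delta k\,d(i_e,j_e)$.

Moreover, $e^{2\Phi_e}$ is a ratio of polynomials of degree at most $2m$ in $\xi_e$, so $\Phi_e$ has at most $4m$ monotone pieces. The density $\varphi_e$ of $u_e$ is bounded, so $\partial_{u_e}\Phi_e$ is integrable jointly in all the variables.

Let $c$ be the midpoint of the interval above. Since $\varphi_e$ vanishes at $\pm\infty$, integration by parts gives

$$\Big|\int\partial_{u_e}\Phi_e\;\varphi_e\,du_e\Big|=\Big|\int(\Phi_e-c)\,d\varphi_e\Big|\le\tfrac12\tau_e\,\delta k\,d(i_e,j_e).$$

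Substituting into (2.6) yields $|\mathbb E(X-Y)|\le\delta\Gamma$. ∎

*Proof of Theorem 2.2.* Lemma 2.4 and (2.4) give $\mathbb EX\ge\mathbb EY_0-\delta\Gamma$ in both models. Under (G), this uses $Y_0\le r$ and $e^{-z}\ge1-z$.

Choose $\delta:=\kappa^{-1}\log(2b^2/a^2)$. By Lemma 2.3 and $X\le r$,

$$\mathcal E_\kappa(A)\,\mathbf 1_{\{\|A\|_2\le b\}}\le2(r-X).$$

Taking expectations gives (2.2).

For (2.3), apply (2.2) with $a\sqrt\epsilon$ in place of $a$. The sum over singular values then has expectation at most $2\epsilon r$. The event $\|A\|_2>b$ contributes at most $\epsilon r$. ∎

We draw two corollaries, neither of which assumes anything about the singular values. The first contains (1.3).

**Corollary 2.5.** *Under Assumption 2.1,*

$$\mathbb E\sum_{j,k\in V}d(j,k)\,\big\|(A^+A)[J_j,J_k]\big\|_F^2\le\Gamma,$$

*and the same bound holds for $AA^+$. In particular, truncating either projector to bandwidth $\kappa$ causes an expected squared Frobenius error of at most $\Gamma/\kappa$.*

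*Proof.* Write $A^+A=ZZ^*$ with $Z^*Z=I$. As $a\downarrow0$, the quantity $\gamma_j(W_j)$ increases to

$$g_j(\delta):=\operatorname{tr}\big(Z(Z^*W_jZ)^{-1}Z^*\big)[J_j,J_j].$$

We have $g_j(\delta)\ge g_j(0)$ and $\sum_jg_j(0)=r$. Differentiation gives

$$g_j'(0)=\sum_kd(j,k)\,\|(ZZ^*)[J_j,J_k]\|_F^2 .$$

By Lemma 2.4 and $X\le r$, the expectation of $\sum_j(g_j(\delta)-g_j(0))$ is at most $(e^{2\delta\overline\kappa}-1)r$ under (G), and at most $\delta\Gamma$ under (P). Divide by $\delta$, let $\delta\downarrow0$, and apply Fatou's lemma. For $AA^+$, apply the result to $A^*$. ∎

**Corollary 2.6.** *Fix a $\overline\kappa$-banded pattern with at most $\ell$ positions in each row and column, and fill it with independent entries uniform on $[-1,1]$. Then*

$$\mathbb E\,\mathcal E_\kappa(A)\le13\,r\sqrt{\ell\log(e\ell)\,\overline\kappa/\kappa}.$$

*Proof.* Almost surely, $r$ is the size of a maximum matching in the pattern. By König's theorem, the pattern has at most $\ell r$ positions. Conditionally on the signs, (P) holds with one $M_e$ per entry and $\tau_e=2$, so $\Gamma\le\overline\kappa\ell r$. Also $\|A\|_2\le\ell$.

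By the Cauchy–Binet formula, $\prod_{\sigma\in\sigma_{>0}(A)}\sigma$ is at least the modulus of the minor determined by a maximum matching. For $z$ uniform on $[-1,1]$, we have $\mathbb E\log|\alpha z+\beta|\ge\log|\alpha|-1$. Applying this successively to the $r$ matched entries gives $\mathbb E\sum\log\sigma\ge-r$. Hence $\mathbb E\sum\log(\ell/\sigma)\le r\log(e\ell)$, and the expected number of nonzero singular values below $\ell e^{-t}$ is at most $r\log(e\ell)/t$.

For $t\ge1$, (2.2) with $b=\ell$ and $a=\ell e^{-2t}$ now gives

$$\frac{\mathbb E\,\mathcal E_\kappa(A)}r\le\frac{10\ell\overline\kappa t}{\kappa}+2e^{-2t}+\frac{2\log(e\ell)}t\le\frac{10\ell\overline\kappa t}{\kappa}+\frac{3\log(e\ell)}t .$$

Take $t:=\sqrt{\kappa\log(e\ell)/(\ell\overline\kappa)}$. If this is less than $1$, the claim follows from $\mathcal E_\kappa(A)\le r$. ∎

### 2.3. Comparison with Existing Results and Sharpness

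The bound (1.1) controls our error through $\mathcal E_\kappa(A)\le rb^2\|A^+-\widetilde A\|_2^2$. It applies to every matrix, and it is stronger than (1.2) once $\kappa/\overline\kappa$ is sufficiently large compared with $b/a$. For $\kappa/\overline\kappa\ll b/a$, it does not improve on the trivial bound $r$. Theorem 2.2 is informative down to $\kappa/\overline\kappa$ of order $\log(b/a)$.

The constant $2$ in (1.3) is optimal. Take a single row of independent standard Gaussians at the center of a star with edges of length $\overline\kappa$, and place one column at each of the $n$ leaves. The left side of (1.3) is then $2\overline\kappa(1-3/(n+2))$.

To show that (1.2) is sharp, we use the following lower bound.

**Lemma 2.7.** *Let $A=\begin{bmatrix}M\\N\end{bmatrix}$, where $N$ is block diagonal and injective. Suppose that $\|Nz\|_2\le\zeta\|Mz\|_2$ whenever $z$ is supported within distance $\kappa$ of a single node that carries rows of $N$. Then $\mathcal E_\kappa(A)\ge\dim\ker M-\zeta^2n$.*

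*Proof.* Let $\Pi_i$ be the coordinate projector onto the rows of $N$ at node $i$. By (2.1),

$$\mathcal E_\kappa(A)\ge\sum_i\operatorname{tr}\Pi_i(P-P_i).$$

The range of $A$ contains $\{0\}\oplus N\ker M$, so $\sum_i\operatorname{tr}\Pi_iP\ge\dim\ker M$. The matrix $\Pi_iP_i$ has norm at most $\zeta$ and rank at most $|J_i|$. Hence $\operatorname{tr}\Pi_iP_i=\|\Pi_iP_i\|_F^2\le\zeta^2|J_i|$. ∎

**Proposition 2.8.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, let $\kappa$ be an integer with $\log K\le\kappa\le K^{1/3}$, and let $\epsilon>0$. Then some matrix satisfying (G) with $\overline\kappa=1$ has, with probability at least $1-\epsilon$,*

$$\sigma_{>0}(A)\subseteq[4/K,4]\qquad\text{and}\qquad\mathcal E_\kappa(A)\ge\frac{r\log K}{24\kappa}.$$

For $\epsilon=1/\kappa$, this matches (1.2) up to an absolute constant.

*Proof.* Put $\beta:=\log K/(24\kappa)\le1/24$ and $t:=8/K$. For every $q\ge3$ there is a connected $q$-regular graph $H$ of girth greater than $2\kappa+2$ with $q^{O(\kappa)}$ vertices [15]. Let $V$ consist of the vertices and edges of $H$, with the path metric of the incidence graph. Put $p:=\lfloor(\frac12-\beta)q\rfloor$.

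We take $A=\begin{bmatrix}M\\N\end{bmatrix}$, with one column for each edge of $H$.

- Each vertex $v$ carries $p$ rows of $M$. They are supported on the incident edges, where they form a $p\times q$ matrix $G_v$ with entries of variance $1/q$.
- Each edge carries $p$ rows of $N$. They are supported on its own column and have entries of variance $t^2/p$.

Counting rows gives $\dim\ker M\ge2\beta n$.

As $q\to\infty$ with $K$ and $\kappa$ fixed, the following hold simultaneously with probability tending to one:

1. The singular values of every $G_v$ lie in $[1/4,2]$.
2. The diagonal entries of every $G_v^+G_v$ are at least $\frac12-2\beta$.
3. Every column of $N$ has norm in $[t/2,2t]$.

Indeed, there are polynomially many conditions, and each fails with probability exponentially small in $q$. For the first, the singular values leave $[1-\sqrt{p/q}-z,\,1+\sqrt{p/q}+z]$ with probability at most $2e^{-qz^2/2}$ [16]. The other two follow from concentration of chi-squared variables, since each diagonal entry is $\mathrm{Beta}(p/2,(q-p)/2)$.

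Assume these three conditions. Then $r=n$ and $\|M\|_2^2\le8$, so $\sigma_{>0}(A)\subseteq[t/2,4]$.

Let $z$ be supported within distance $\kappa$ of an edge of $H$. Its support lies in the tree of depth $\kappa$ rooted at an endpoint of that edge. Consider an edge $e$ of this tree, and let $v$ be its endpoint farther from the root. Let $z_v$ be the restriction of $z$ to the edges at $v$, and let $z_v'$ be $z_v$ with the coordinate $e$ removed.

Write $\Pi:=G_v^+G_v$ and $\pi:=\Pi[e,e]$. The off-diagonal part of row $e$ of $\Pi$ has squared norm $\pi(1-\pi)$. Also, $|(\Pi z_v)[e]|\le\sqrt\pi\,\|\Pi z_v\|_2\le4\sqrt\pi\,\|G_vz_v\|_2$. Thus

$$|z[e]|\le\frac4{\sqrt\pi}\|G_vz_v\|_2+\sqrt{\frac{1-\pi}\pi}\,\|z_v'\|_2\le8\|G_vz_v\|_2+e^{6\beta}\|z_v'\|_2 .$$

Let $\alpha_k$ be the norm of $z$ on the edges at depth $k$. Minkowski's inequality gives $\alpha_k\le8\|Mz\|_2+e^{6\beta}\alpha_{k+1}$, and $\alpha_{\kappa+1}=0$. Since $e^{6\beta\kappa}=K^{1/4}$,

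$$\|z\|_2\le8\kappa^{3/2}K^{1/4}\|Mz\|_2 .$$

Lemma 2.7 therefore applies with $\zeta=128\kappa^{3/2}K^{-3/4}$. Because $\kappa\le K^{1/3}$, we have $\zeta^2\le\beta$ for large $K$. Hence $\mathcal E_\kappa(A)\ge\beta n$. ∎

Finally, (1.2) does not extend to all deterministic matrices.

**Proposition 2.9.** *Let $\kappa\ge1$ be an integer, and let $A$ be the adjacency matrix of the Hamming cube $\{0,1\}^D$ with $D=2\kappa+1$. Then $A$ is $1$-banded, $\sigma_{>0}(A)\subseteq[1,D]$, and $\mathcal E_\kappa(A)\ge r/\sqrt{e(\kappa+2)}$.*

Here (1.2) would give $O(r\log\kappa/\kappa)$.

*Proof.* The eigenvalues are the odd integers in $[-D,D]$, so $P=I$. Fix a vertex $x$. Let $y$ equal $\phi_l$ at distance $2l\le\kappa+1$ from $x$, and let it vanish elsewhere, where

$$\phi_0=1,\qquad\phi_l=-\frac{2l-1}{D-2l+1}\,\phi_{l-1}.$$

Then $Ay$ vanishes within distance $\kappa$ of $x$, so the term for $x$ in (2.1) is at least $1/\|y\|_2^2$. Moreover,

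$$\binom D{2l}\phi_l^2=\prod_{k=1}^l\frac{2k-1}{2k}\Big(1+\frac1{D-2k+1}\Big)\le\sqrt{\frac e{2l+1}} .$$

Summing over $l$ gives $\|y\|_2^2\le\sqrt{e(\kappa+2)}$. ∎

## 3. Deterministic Matrices without Singular Value Bounds

If we assume neither randomness nor singular value bounds, only the metric can limit the error. We now identify the geometric quantity that does so.

For $U\subseteq V$, let $U^+:=\{i:d(i,U)\le\overline\kappa\}$. Let $\psi(R)$ be the least $\psi$ for which there are weights $\lambda_U\ge0$, on the nonempty sets of diameter at most $R$, such that

$$\sum_{U:\,j\in U}\lambda_U\ge1-\psi\quad\text{and}\quad\sum_{U:\,i\in U^+}\lambda_U\le1\qquad\text{for all }i,j\in V. \tag{3.1}$$

This is a fractional form of a padded decomposition [19].

**Theorem 3.1.** *For every finite metric space and all $\kappa\ge\overline\kappa$,*

$$\psi(2\kappa)\le\sup_A\frac{\mathcal E_\kappa(A)}{\operatorname{rank}A}\le\psi(\kappa-\overline\kappa),$$

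*where the supremum is over all block sizes and all nonzero $\overline\kappa$-banded matrices.*

The upper bound adapts the cutting argument used for hyperfinite graphs [18] and for geometrically local codes [17]. The lower bound shows that this argument is essentially optimal on each metric space.

*Proof.* Take optimal weights for $R=\kappa-\overline\kappa$, and let $P_U$ project onto the span of the columns located in $U$. This projector is supported on the rows located in $U^+$, and $P_U\preceq P_i$ for $i\in U^+$. Hence

$$\sum_i\operatorname{tr}P_i[I_i,I_i]\ge\sum_U\lambda_U\sum_{i\in U^+}\operatorname{tr}P_U[I_i,I_i]=\sum_U\lambda_U\operatorname{rank}P_U .$$

Fix $r$ independent columns. The rank of $P_U$ is at least the number of them located in $U$, so the last sum is at least $(1-\psi(R))r$. Now (2.1) gives the upper bound.

For the lower bound, linear programming duality applied to (3.1) gives nonnegative rational measures $\mu,\nu$ on $V$ with

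$$\mu(V)=1,\qquad\nu(V)=1-\psi(2\kappa),\qquad\mu(U)\le\nu(U^+)\ \text{ if }\operatorname{diam}U\le2\kappa .$$

Let $n$ be a common denominator. Place $n\mu(j)$ columns at each node $j$ and $n\nu(i)$ rows at each node $i$. Let $M$ be $\overline\kappa$-banded, with algebraically independent entries inside the band.

By Hall's theorem, the columns in any ball of radius $\kappa$ can be matched to distinct rows within the band, so they are linearly independent. Apply Lemma 2.7 with $N=tI$. Then $r=n$ and $\dim\ker M\ge n\psi(2\kappa)$, while $\zeta\to0$ as $t\to0$. ∎

**Corollary 3.2.** *If $V\subset\mathbb R^D$ has the maximum-norm metric, then every $\overline\kappa$-banded $A$ satisfies*

$$\mathcal E_\kappa(A)\le r\min(1,2D\overline\kappa/\kappa).$$

*On sufficiently large boxes in $\mathbb Z^D$, with integers $\kappa\ge\overline\kappa\ge1$, this is optimal up to an absolute constant.*

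*Proof.* For the upper bound we may assume $\kappa>\overline\kappa$. Tile $\mathbb R^D$ by half-open cubes of side $\kappa+\overline\kappa$, with a uniformly random shift. Intersect $V$ with the concentric half-open cubes of side $\kappa-\overline\kappa$, and let $\lambda_U$ be the probability that $U$ occurs. Then (3.1) holds with $1-\psi=\big(\frac{\kappa-\overline\kappa}{\kappa+\overline\kappa}\big)^D\ge1-2D\overline\kappa/\kappa$.

For the lower bound, put $\theta:=1+2\overline\kappa/(2\kappa+1)$. Enlarging a set one coordinate at a time shows that $|U^+|\ge\theta^D|U|$ in $\mathbb Z^D$ whenever $\operatorname{diam}U\le2\kappa$. Let $V'$ be the box $V$ with a margin of width $\overline\kappa$ removed. Summing (3.1) over $j\in V'$ and over $i\in V$ gives $(1-\psi(2\kappa))\,\theta^D|V'|\le|V|$. As the box grows, $|V'|/|V|\to1$, and $1-\theta^{-D}$ is comparable to $\min(1,D\overline\kappa/\kappa)$. ∎

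## 4. Application to Optimal Control

Decay estimates for linear-quadratic control usually rest on singular value bounds for the optimality system [1, 20, 21]. These are obtained from hypotheses such as stabilizability and detectability. In the mean-square sense, such hypotheses can be removed.

In the time direction, Corollary 3.2 already gives a mesh-uniform bound. The discretized optimality matrix of [1] is $h$-banded and has order at most $n_z(T/h+1)$, where $h$ is the mesh size, $T$ the horizon, and $n_z$ the number of variables per step. Its error $\mathcal E_\kappa$ is therefore at most $2n_z(T+h)/\kappa$, for any system matrices. We now treat the spatial direction, where the geometry is arbitrary.

### 4.1. Settings

Each node of $(V,d)$ carries a state, an input, and an output. Given a reference $w\in L^2$, consider the periodic tracking problem

$$\min_{s,u}\ \int_0^T\left\|\begin{bmatrix}Cs(t)\\u(t)\end{bmatrix}-w(t)\right\|_2^2dt\quad\text{s.t.}\quad\dot s=\Lambda s+Bu,\quad s(0)=s(T).$$

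**Assumption 4.1.**

(a) The matrices $B$ and $C$ are fixed and block diagonal, and the diagonal blocks of $\Lambda$ are fixed.

(b) For $i\ne j$, $\Lambda_{ij}=\xi_{ij}\Lambda^0_{ij}$, where $\Lambda^0$ is fixed and the $\log\xi_{ij}$ are independent and uniform on $[-\eta,\eta]$.

(c) The reference is independent of $\Lambda$. Its scalar components are independent copies of a centered process $w_0$ with $\frac1T\mathbb E\int_0^Tw_0^2\,dt=1$.

Let $z^\star=(Cs^\star,u^\star)$ be the optimal output–input trajectory. Define $z^\kappa$ node by node: its component at $i$ is that of the optimal trajectory after all references farther than $\kappa$ from $i$ have been set to zero.

### 4.2. Analytical Results

**Theorem 4.2.** *Under Assumption 4.1, $z^\star$ exists and is unique, and*

$$\frac1T\,\mathbb E\int_0^T\|z^\star(t)-z^\kappa(t)\|_2^2\,dt\le\frac1{2\eta\kappa}\sum_{i\ne j}d(i,j)\operatorname{rank}\Lambda_{ij}^0 .$$

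On a bounded-degree graph with bounded local dimensions, the error per node is thus $O(1/(\eta\kappa))$. The bound does not depend on the horizon, the magnitudes of the system matrices, or the growth rate of the graph.

*Proof.* For $\omega\in(2\pi/T)\mathbb Z$, let $\mathcal P_\omega$ be the orthogonal projector onto

$$\mathcal B_\omega:=\{(Cs,u):(\mathrm i\omega I-\Lambda)s=Bu\}.$$

An $L^2$ trajectory is feasible exactly when each of its Fourier coefficients lies in the corresponding $\mathcal B_\omega$. Indeed, for $|\omega|>2\|\Lambda\|_2$ the constraint implies $|\omega|\,\|s\|_2\le2\|B\|_2\|u\|_2$, so the associated state lies in $H^1$. Thus $z^\star$ exists, is unique, and has Fourier coefficients $\mathcal P_\omega\widehat w(\omega)$.

Put $\Gamma:=\frac1{2\eta}\sum_{i\ne j}d(i,j)\operatorname{rank}\Lambda^0_{ij}$. We claim that

$$\mathbb E\sum_{i,j}d(i,j)\,\|(\mathcal P_\omega)_{ij}\|_F^2\le\Gamma\qquad\text{for every }\omega. \tag{4.1}$$

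If the blocks of $C$ are invertible, then $\mathcal P_\omega=I-A^+A$ for $A=[(\mathrm i\omega I-\Lambda)C^{-1}\ \ {-B}]$. This matrix satisfies (P), so Corollary 2.5 gives (4.1).

If $C$ is injective, factor it as a block-diagonal isometry times a block-diagonal invertible matrix. The isometry does not change the block norms, so (4.1) again holds.

For general $C$, let $\begin{bmatrix}Z_1\\Z_2\end{bmatrix}$ be an orthonormal basis of the solutions $(s,u)$, and put $Z:=\begin{bmatrix}CZ_1\\Z_2\end{bmatrix}$. Replace $C$ by the injective matrix $\begin{bmatrix}C\\\epsilon I\end{bmatrix}$. The restriction of the resulting projector to the original coordinates is $Z(Z^*Z+\epsilon^2Z_1^*Z_1)^{-1}Z^*$. This lies between $Z(Z^*Z+\epsilon^2I)^{-1}Z^*$ and $ZZ^+$, so it tends to $ZZ^+=\mathcal P_\omega$ as $\epsilon\to0$. Fatou's lemma proves (4.1).

By Assumption 4.1(c), $\mathbb E\,\widehat w(\omega)\widehat w(\omega)^*=p_\omega I$ with $\sum_\omega p_\omega=1$. Parseval's identity shows that the quantity to be bounded equals

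$$\sum_\omega p_\omega\;\mathbb E\sum_{d(i,j)>\kappa}\|(\mathcal P_\omega)_{ij}\|_F^2,$$

which is at most $\Gamma/\kappa$ by (4.1). ∎

## 5. Conclusions and Future Work

For typical right-hand sides and independent random couplings, the bandwidth needed to approximate a pseudoinverse grows only logarithmically with the condition number, on every metric space. The associated projectors are localized regardless of conditioning. Without randomness or singular value bounds, the error is governed by the linear program (3.1).

Our upper bounds are mean-square estimates, and they do not replace (1.1) in the operator norm. We have not determined the worst case over deterministic matrices with a prescribed condition number; Proposition 2.9 shows only that it exceeds the Gaussian one. Lemma 2.4 also uses the independence of the blocks $(i,j)$ and $(j,i)$. An extension to symmetric perturbations would cover general saddle point systems.
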